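# A Gang of Adversarial Bandits with Similar Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ adversarial bandit problems with $K$ actions, one for each user of a known social network. Over $T$ trials, the regret against a map $y$ from users to actions is known to be $\widetilde{\mathcal O}(\sqrt{K\Psi T})$, where $\Psi$ is a resistance-weighted cutsize of $y$. This bound charges every disagreement between friends for all $K$ actions. We introduce a *pairwise dispersion* $\Upsilon$, which charges two friends only for the pairs of actions that they rank differently. Against an oblivious adversary, one algorithm achieves expected regret

$$2^{\mathcal O(\sqrt{\log K})}\,\mathrm{polylog}(NKT)\,\sqrt{(mK+\Upsilon)T}$$

for all $y$ simultaneously, where $m$ is the number of actions that $y$ uses. The algorithm is told neither $m$ nor $\Upsilon$. The quantity $mK+\Upsilon$ never exceeds $2K\Psi$ and can be smaller by a factor of order $K$. For $m\ge2$, $m^2\le\Upsilon\le mN$ and $T\ge mK+\Upsilon$, the rate is minimax optimal on every connected graph, up to the subpolynomial factor. An adaptive adversary can force regret of order $\sqrt{K\Upsilon T}$ even when $m=2$. With the same overhead, we also obtain a working-set bound for oblivious switching bandits.

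## 1 Introduction

A recommender that treats its users separately must search the whole catalogue for each of them. Herbster, Pasteris, Vitale and Pontil [1] asked how much of this work a social network can save when losses are adversarial. Their GABA algorithms replace the number of users by a weighted count $\Psi$ of the links whose endpoints have different best actions.

This gives no credit for near agreement. Suppose two friends rank a large catalogue identically, except that they swap their top two items. Their link counts fully towards $\Psi$, and the bound pays for a new search through all $K$ items. If such small differences are common, then $\Psi$ is of order $N$ and the guarantee is no better than ignoring the network.

We show that a link need only be charged for the pairs of actions on which its endpoints disagree. The rankings are never observed, and no statistical model connects them to the losses. They serve only to measure the comparator. Users may arrive in any order fixed in advance.

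A better prior for the specialist algorithm of [1] does not give this result through the usual analysis. As with EXP4 [2], that analysis multiplies the description length of the comparator by $K$. We instead let each action finance its own exploration. An action that earns a profit in one part of the network spends a share of it on tests at all distances from that part.

**Contributions.** We define the pairwise dispersion and determine the minimax regret in terms of it, up to a subpolynomial factor, for oblivious adversaries. The upper bound has two components. The first is a reduction showing that it suffices to recover a small fraction of the comparator's advantage over an arbitrary baseline. The second is an algorithm, RUMOUR, which recovers such a fraction. We also prove that obliviousness is necessary.

**Outline of Main Results.** The network is a connected graph $\mathcal G$ on $[N]$ with weights $\omega_{u,v}\ge0$. Learner knows $\mathcal G$, $K\ge2$ and $T$. Before play, Nature fixes users $u_t\in[N]$ and loss vectors $\boldsymbol\ell_t\in[0,1]^K$. On trial $t$:

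1. Learner is shown $u_t$.
2. Learner plays $a_t\in[K]$.
3. Learner observes only $\ell_{t,a_t}$.

The regret against $y:[N]\to[K]$ is

$$R(y):=\mathbb E\Big[\sum_{t\in[T]}\big(\ell_{t,a_t}-\ell_{t,y(u_t)}\big)\Big].$$

When tuned with $\Psi(y)$, GABA-I achieves $R(y)\in\widetilde{\mathcal O}(\sqrt{K\Psi(y)T})$. Let $m(y)$ be the number of values taken by $y$, and let $\Upsilon(y)$ be the pairwise dispersion, defined in (3). Theorem 5 gives, without tuning,

$$R(y)\in\mathcal O\Big(\Gamma\sqrt{\big(m(y)K+\Upsilon(y)\big)T}\Big),\qquad \Gamma:=2^{17\sqrt{\log_2K}}\log^{29}(NKT).\tag{1}$$

For example, suppose each user has a ranking of the actions, friends' rankings differ in $\mathcal O(1)$ pairs, and $y$ selects each user's top action. Then (1) is $\mathcal O(\Gamma\sqrt{(K^2+N)T})$. For $N\ge K^2$, the average regret becomes small after a subpolynomial number of trials per user. When $\Psi$ is of order $N$, the earlier bound needs order $K$ trials per user.

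Since $mK+\Upsilon\le2K\Psi$, (1) also places $\Psi$ under the square root without knowledge of it. This answers the tuning question of [1] up to the factor $\Gamma$.

The improvement is asymptotic. The factor $\Gamma$ is $\mathcal O((NKT)^\epsilon)$ for every $\epsilon>0$, but it is very large at practical sizes and we have not optimized it. When $mK+\Upsilon$ is comparable to $K\Psi$, tuned GABA-I has the better bound.

**Related Work.** Stochastic bandits on a user graph are studied in [3, 4]. We take the adversarial model and the graph embedding from [1], which builds on [5, 6, 7].

The nearest precedent for paying less on a repeated action is *long-term memory*, introduced for full information in [8]. Zheng et al. [9] obtain bandit guarantees for sparse losses. Azizi et al. [10] treat $S$ consecutive tasks with a small set of best arms. Their bounds contain a term proportional to $TS^{-1/3}$ unless the best arms are identifiable. These bandit results need one small global set of actions, whereas (1) can improve on [1] even when the comparator uses all $K$ actions. On a path, $\Upsilon$ is controlled by the pairwise decomposition of the move-to-front cost from list accessing [11, 12].

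Zhang [13] recently obtained regret $\widetilde{\mathcal O}(\sqrt{SKT})$ for an unknown number $S$ of switches against an oblivious adversary. This is impossible against an adaptive one [14]. We use three ideas from [13]: randomized tests against a baseline on dyadic intervals, separate trials for training that baseline, and a budget that doubles once the tests have paid for it.

Our other ingredients also have precedents. The probing game is a bandit problem with abstention [15], and our cells are geometric covering intervals [16]. A test uses the Prod update [17], together with a rule for securing past gains in the spirit of [18]. Passing on successful recommendations appears in [19], and distance-dependent gossip in [20]. The multiscale analysis is modelled on long-range percolation [21]. The reduction is a form of online boosting; see [22, 23] for different versions. Our adaptive adversary withdraws a bonus after a fixed number of plays, as in [24].

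**Notation.** We write $[n]:=\{1,\dots,n\}$ and $[\![\cdot]\!]$ for an indicator. Throughout,

$$L:=\lceil\log_2(4NKT)\rceil,\qquad k:=\big\lceil\sqrt{\log_2K}\,\big\rceil .$$

Note that $L\ge3$ and $k+1\le L$. Powers of two include $1$.

## 2 Measuring Disagreement One Pair at a Time

### 2.1 Conceptual Tools

Let $r(u,v)$ be the effective resistance in $\mathcal G$. Draw a spanning tree with probability proportional to the product of its edge weights. It contains the edge $\{u,v\}$ with probability $\omega_{u,v}r(u,v)$ [25]. The measures used in [1] are

$$\Phi(y):=\sum_{u<v}\omega_{u,v}r(u,v)[\![y(u)\ne y(v)]\!],\qquad \Psi(y):=1+\min_{z:[N]\to[K]}\Big(\Phi(z)+\sum_u[\![z(u)\ne y(u)]\!]\Big).\tag{2}$$

For $S\subseteq[N]$, let $\Phi(S)$ be the value of $\Phi$ on the indicator of $S$. The *pairwise dispersion* is

$$\Upsilon(y):=\sum_{1\le a<b\le K}\ \min_{S\subseteq[N]}\Big(\Phi(S)+|y^{-1}(a)\setminus S|+|y^{-1}(b)\cap S|\Big).\tag{3}$$

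Each summand is the cheapest way to separate the users of $a$ from those of $b$, with exceptions allowed at unit cost. All other users may go on either side.

Identify a ranking with a permutation $\sigma$, where $\sigma(a)$ is the position of action $a$. The Kendall distance $d_{\mathrm K}(\sigma,\sigma')$ counts the pairs of actions that $\sigma$ and $\sigma'$ order differently.

**Proposition 1.** *For every $y$:*

*(a) $m(y)\le\Psi(y)$ and $\Upsilon(y)\le m(y)\Psi(y)$. Hence $m(y)K+\Upsilon(y)\le2K\Psi(y)$.*

*(b) For all rankings $\sigma_1,\dots,\sigma_N$,*

$$\Upsilon(y)\le\sum_{u<v}\omega_{u,v}r(u,v)\,d_{\mathrm K}(\sigma_u,\sigma_v)+\sum_u\big(\sigma_u(y(u))-1\big).$$

The gap in (a) can be of order $K$. Let $K$ be even, and join $K/2$ cliques of $K$ users into a tree using single edges. All weights are one, and $N=K^2/2$. Give each clique two actions of its own, each assigned to half of its members.

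A pair of actions from one clique contributes at most $K/2$ to (3). Any other pair contributes at most $1$. Thus $mK+\Upsilon\in\mathcal O(N)$. On the other hand, suppose the largest class of a labelling $z$ inside a clique has size $s$. Edges of that clique have resistance $2/K$, so they contribute at least $K-s$ to $\Phi(z)$. Also, $z$ differs from $y$ on at least $s-K/2$ of its members. Therefore $\Psi\ge N/2$.

### 2.2 The Embedding

We draw a spanning tree as above and list the users in order of first visit by a depth-first traversal. This list is the *line*. We pad it to a power of two with users who never appear, and extend $y$ to them by repeating its last value. The line forms the leaves of a perfect binary tree $\mathcal C$, which has at most $L$ levels.

For actions $a\ne b$, delete from the line all users labelled neither $a$ nor $b$. An *alternation* of $\{a,b\}$ is a pair of now adjacent users with different labels. Let $A(y)$ be the total number of alternations over all pairs of actions.

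**Lemma 2.** *We have $\mathbb E[A(y)]\le2\Upsilon(y)$. If $y$ takes $d_1,d_2,\dots$ distinct values on disjoint intervals of the line, then $\sum_i\binom{d_i}2\le A(y)$.*

The second statement limits the number of actions used in a typical region, at every resolution simultaneously.

## 3 Predicting with a Weak Learner

In the *probing game*, at most $T$ users $u_t$ and payoff vectors $\boldsymbol g_t\in[-1,1]^K$ are fixed in advance. After seeing $u_t$, the player either *passes* and receives $0$, or *probes* an action $a$ and receives and observes $g_{t,a}$.

A player has *edge* $\beta\in(0,1)$ and *slack* $C\ge2$ for $y$ if, on every such sequence,

$$\mathbb E[\text{total payoff}]\ \ge\ 2\beta\sum_tg_{t,y(u_t)}-C.\tag{4}$$

Figure 1 stacks copies of such a player. Each copy tries to improve the proposals of the copy below it. Lower copies may be poor, so they control exponentially fewer trials.

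> **STACK** (a player for the probing game; edge $\beta$)
>
> Set $J:=\lceil L/\beta\rceil$. Let $\pi$ be the distribution on $[J]$ with $\pi_j\propto(1-\beta)^{-j}$. Create $J$ independent copies of the player. On trial $t$:
>
> 1. Set $b_t^0:=1$.
> 2. For $j=1,\dots,J$, draw the decision of copy $j$ for user $u_t$ and toss a fair coin $\chi_t^j$. If the decision is to probe $a$ and the coin is heads, set $b_t^j:=a$. Otherwise set $b_t^j:=b_t^{j-1}$.
> 3. Draw $j_t\sim\pi$ and play $a_t:=b_t^{j_t}$.
> 4. Advance copy $j_t$ by one trial. If it probed, give it payoff $1-2\ell_{t,a_t}$ if its coin was heads, and $2\ell_{t,a_t}-1$ otherwise.
> 5. Every other copy forgets this trial and the randomness drawn for it.

Figure 1: The STACK Algorithm

**Theorem 3.** *If the player has edge $\beta$ and slack $C$ for $y$, then* STACK *satisfies $R(y)\le\lceil L/\beta\rceil^2C$ against every oblivious adversary.*

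## 4 The RUMOUR Algorithm

RUMOUR plays the probing game on the tree $\mathcal C$. It uses the constants

$$\Lambda:=200L^26^k,\qquad B_1:=16L^2\sqrt{\Lambda KT},\qquad\Theta:=2\cdot10^6L^{12}180^k .$$

It runs in epochs with budgets $B_1,2B_1,4B_1,\dots$. All the objects below are created afresh in each epoch.

### 4.1 Cells and Districts

A trial *visits* a node $v$ of $\mathcal C$ if its user is a leaf below $v$. Number the visits to $v$ from $1$. For a power of two $n$ and an integer $i\ge1$, the visits $in,\dots,(i+1)n-1$ form a *cell* of length $n$ at $v$. Any interval of visits is a disjoint union of at most $2L$ complete cells.

A *scale* is a triple $(d,n,H)$, where $d$ is a depth of $\mathcal C$ and $n,H$ are powers of two with $2\sqrt n\le H\le n\le T$. There are at most $L^3$ scales. Each keeps its own copy of the cells of length $n$ at depth $d$. These cells are disjoint, and at most $Q:=\lfloor T/n\rfloor$ of them ever begin. In an epoch with budget $B$, the scale has parameters

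$$D:=\frac{2n}H,\qquad\gamma:=\frac H{8\Lambda DL^2},\qquad x:=\frac B{16L^3\Lambda DKQ}.$$

Note that $2\le D\le H/2$ and $DQ\le2T/H$.

Take a node $v$ of depth at most $d$ and a power of two $q\le2T$. List the cells of the scale at or below $v$ in the order in which they begin. Cut the list into consecutive blocks of $q$ positions. Each block is a *district of size $q$*. A cell belongs to at most $L^2$ districts, and its positions in them are known when it begins.

### 4.2 Tests

A *test* $(c,a)$ tries action $a$ in cell $c$. It holds a *stake* $w$, a *mark* $h$ and a *debt* $\delta$, initially $D$, $D$ and $0$. When the test is probed and receives payoff $g$, we put $\tilde w:=w+g$ and update

$$
\begin{cases}
w\leftarrow D,\quad\delta\leftarrow\delta+D-\tilde w&\text{if }\tilde w<D,\\
w\leftarrow\tilde w&\text{if }D\le\tilde w\le h,\\
w,h\leftarrow(\tilde w+h)/2&\text{if }\tilde w>h.
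\end{cases}\tag{5}
$$

In each case $w+h-\delta$ increases by exactly $g$. The third case sets half of any record gain aside, so the mark measures profit that is no longer at stake.

An opened test is *live* until one of the following occurs:

- It *succeeds*: $h\ge H$.
- It *defaults*: $\delta>\Lambda D$.
- It is *blocked*: the marks of the opened tests $(c,b)$ with $b<a$ sum to at least $H$.

All three conditions are permanent. The stakes of the live tests in a cell sum to less than $2H$, as one sees by considering the live test with the largest action.

> **RUMOUR** (one epoch with budget $B$)
>
> **Initialization.** For each scale, each of its first $Q$ cells $c$ (in order of beginning) and each action $a$, request $(c,a)$ independently with probability $\min(1,x)$. These requests are the *seeds*.
>
> **Prediction.**
> 1. Select each scale with probability $1/L^3$. Pass if none is selected, or if the trial lies in no cell of the selected scale.
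> 2. Starting from $0$, lay out the live tests of the current cell as consecutive intervals, in increasing order of action. The length of each interval is the test's stake.
> 3. Draw a uniform point of $[0,2H)$. Probe the test whose interval contains it, or pass if there is none.
>
> **Update.**
> 1. Apply (5) to the probed test $(c,a)$, if any.
> 2. If it has just succeeded, then for each district containing $c$ and each position in that district, independently request a test of $a$ at that position. The probability is $\min(1,\gamma/q)$, where $q$ is the size of the district.
> 3. Open every requested test whose cell has begun. No test is opened twice.
> 4. Let $Z$ be the sum of the marks of all tests opened in this epoch, over all scales. If $Z\ge B$, start a new epoch with budget $2B$.

Figure 2: The RUMOUR Algorithm

The fixed order of the actions matters. Until the epoch ends, the tests of an action have no influence on those of smaller actions.

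### 4.3 Guarantees

**Theorem 4.** *For every line and every $y$,* RUMOUR *has edge $1/(24\Theta)$ and slack*

$$B_1+2L^2\sqrt{\big(m(y)K+A(y)\big)T}.$$

Our final algorithm draws the line once and runs STACK on RUMOUR with $\beta=1/(24\Theta)$.

**Theorem 5.** *For every connected graph and every oblivious adversary, this algorithm satisfies, for all $y:[N]\to[K]$,*

$$R(y)\in\mathcal O\Big(\Gamma\sqrt{\big(m(y)K+\Upsilon(y)\big)T}\Big),$$

*with $\Gamma$ as in (1) and an absolute implied constant.*

Proposition 1(b) turns this into a statement about rankings.

**Corollary 6.** *In the setting of Theorem 5, let $\sigma_1,\dots,\sigma_N$ be any rankings and let $y(u)$ be the top action of $\sigma_u$. Then*

$$R(y)\in\mathcal O\Bigg(\Gamma\sqrt{\Big(m(y)K+\sum_{u<v}\omega_{u,v}r(u,v)\,d_{\mathrm K}(\sigma_u,\sigma_v)\Big)T}\Bigg).$$

Now consider a single bandit problem and a comparator sequence $y_1,\dots,y_T$. Let $\mathrm{ws}(t):=K$ if $y_t$ has not occurred before. Otherwise let $\mathrm{ws}(t)$ be the number of distinct other actions used since its last occurrence. Switching bounds [2, 13] charge $K$ for every switch. The next result charges only the size of the working set.

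**Corollary 7.** *For $K$-armed bandits with an oblivious adversary, one algorithm has expected regret*

$$\mathcal O\Big(\Gamma\sqrt{T\textstyle\sum_t\mathrm{ws}(t)}\Big)$$

*against every comparator sequence, where $\Gamma$ is evaluated at $N=T$.*

**Proposition 8.** *Suppose $T\ge K$, and that arithmetic and uniform and geometric sampling have unit cost. Once the line is drawn, the algorithm of Theorem 5 takes expected amortized time $2^{\mathcal O(\sqrt{\log K})}L^{\mathcal O(1)}$ per trial.*

### 4.4 Lower Bounds

Below, $c_0>0$ is an absolute constant. Both results hold on every connected graph, even if Learner knows the parameters.

**Theorem 9.** *Let $2\le m\le K$, $m^2\le V\le mN$ and $T\ge mK+V$. For every algorithm there are an oblivious adversary and a map $y$ with $m(y)\le m$, $\Upsilon(y)\le V$ and*

$$R(y)\ge c_0\sqrt{(mK+V)T}.$$

**Theorem 10.** *Let $V\in[N]$ and $T\ge KV$, and allow $\boldsymbol\ell_t$ to depend on $a_1,\dots,a_{t-1}$. For every algorithm there are such an adversary and a fixed map $y$ with $m(y)\le2$, $\Upsilon(y)\le V$ and*

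$$R(y)\ge c_0\sqrt{KVT}.$$

## 5 Conclusion

Against an oblivious adversary, and up to a subpolynomial factor, a gang of bandits pays for one search of the catalogue per action that the comparator uses. Beyond that, it pays only for pairwise disagreements across the network.

We do not know whether $2^{\mathcal O(\sqrt{\log K})}$ can be replaced by a polylogarithmic factor. In our proof it comes from balancing a constant loss at each of $k$ levels against a ratio $K^{1/k}$ between consecutive levels. Finding an algorithm with practical constants also remains open.

# Technical Appendices

## A Synopsis

Appendix B treats the graph measures and Appendix C the reduction. The main argument is the proof of Theorem 4 in Appendix D. It has four steps.

1. The payoff of RUMOUR pays for its budgets (Lemma 11).
2. A comparator with a large payoff supplies many cells of one scale in which its actions pass their tests quickly (Lemmas 12–14).
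3. By Lemma 2, these cells form few clusters at each of $k$ nested resolutions (Lemma 15).
4. A well-placed seed spreads through a large part of its cluster, however the cells overlap in time. Hence the epoch ends (Lemmas 16 and 17).

Appendix E deduces the remaining upper bounds, and Appendix F proves the lower bounds.

## B Proofs for Section 2

### B.1 Proof of Proposition 1

(a) Let $z$ attain the minimum in (2), and let $e_a$ count the users with $y(u)=a\ne z(u)$. Every spanning tree has at least $m(z)-1$ edges cut by $z$, so $\Phi(z)\ge m(z)-1$. Hence $m(y)\le m(z)+\sum_ae_a\le\Psi(y)$.

Pairs containing an action unused by $y$ contribute zero to (3). For any other pair, average the costs of $S=z^{-1}(a)$ and $S=[N]\setminus z^{-1}(b)$. This bounds the summand by

$$\tfrac12\Phi(z^{-1}(a))+\tfrac12\Phi(z^{-1}(b))+e_a+e_b.$$

Each used action lies in $m(y)-1$ such pairs, and $\sum_a\Phi(z^{-1}(a))=2\Phi(z)$. Thus $\Upsilon(y)\le(m(y)-1)(\Psi(y)-1)$.

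(b) For the pair $a<b$, take $S=\{u:\sigma_u(a)<\sigma_u(b)\}$. The edge $\{u,v\}$ is cut for exactly $d_{\mathrm K}(\sigma_u,\sigma_v)$ pairs. User $u$ is an exception once for each action that it ranks above $y(u)$. ∎

### B.2 Proof of Lemma 2

Fix a pair $a<b$ and a minimizing set $S$ in (3). The traversal crosses each tree edge twice. So the expected number of adjacent pairs on the line that $S$ separates is at most $2\Phi(S)$.

An alternation of $\{a,b\}$ either has an exception as an endpoint or spans an adjacent pair separated by $S$. Each exception is an endpoint of at most two alternations, and different alternations span disjoint sets of adjacent pairs. Summing over $a<b$ proves the first claim.

An interval containing both $a$ and $b$ contains an alternation of $\{a,b\}$. This proves the second claim. ∎

## C Proof of Theorem 3

For $0\le j\le J$, put $R_j:=\mathbb E\sum_t(\ell_{t,b_t^j}-\ell_{t,y(u_t)})$. Since $j_t$ is independent of the proposals on trial $t$, we have $R(y)=\sum_{j=1}^J\pi_jR_j$.

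Fix $j\ge1$ and define

$$g_{t,a}:=\begin{cases}1-2\ell_{t,a}&\text{if $\chi_t^j$ is heads,}\\2\ell_{t,b_t^{j-1}}-1&\text{otherwise.}\end{cases}$$

Copy $j$ plays the probing game with these payoffs on the trials with $j_t=j$. The proposals $b_t^{j-1}$ depend only on the sequence $(j_s)$ and on the randomness and coins of the copies below $j$. Condition on these and on all the coins $\chi_t^j$. The input of copy $j$ is then fixed, so (4) applies.

Now remove the conditioning. Averaging over $\chi_t^j$ turns $g_{t,a}$ into $\ell_{t,b_t^{j-1}}-\ell_{t,a}$. The comparator's expected payoff is therefore $\pi_jR_{j-1}$.

The decision of copy $j$ on trial $t$ is independent of $\chi_t^j$, and a probed action becomes the proposal with probability $1/2$. So the expected payoff of copy $j$ is $2\pi_j(R_{j-1}-R_j)$. With $\pi_0:=(1-\beta)\pi_1$, inequality (4) gives

$$\pi_jR_j\le(1-\beta)\pi_jR_{j-1}+C/2=\pi_{j-1}R_{j-1}+C/2 .$$

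Finally, $\pi_0R_0\le(1-\beta)^JT\le e^{-L}T\le1$. Hence $R(y)\le\sum_{j=1}^J(1+jC/2)\le J^2C$. ∎

## D RUMOUR Proofs

Fix the line, the map $y$ and the input of the probing game. Put

$$W:=4L^2\big(m(y)K+A(y)\big).$$

For a set $I$ of trials, write $G_a(I):=\sum_{t\in I}g_{t,a}$.

### D.1 Paying for the Budgets

**Lemma 11.** *Let $P$ be the total payoff. Let $B_e$ and $Z_e$ be the budget and the final value of $Z$ in epoch $e$. Summing over the epochs that occur,*

$$\mathbb E\sum_eZ_e\le2\,\mathbb E[P]+B_1/4,\qquad\mathbb E\sum_eB_e\le4\,\mathbb E[P]+2B_1 .$$

*Proof.* By (5), the payoff of a test is $w+h-\delta-2D$. Since $w\ge D$ and $\delta\le\Lambda D+1$, this is at least $h-2\Lambda D$. Charge $2\Lambda D$ to every request. The payoff of an epoch is then at least $Z_e$ minus the charges.

The seeds have expected charge at most $QKx\cdot2\Lambda D=B_e/(8L^3)$ per scale, and so at most $B_e/8$ in total.

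Given the past, the requests caused by a success have expected charge at most $L^2\gamma\cdot2\Lambda D=H/4$. The successful test contributes at least $H$ to $Z_e$. Therefore

$$\mathbb E[P]\ge\tfrac34\,\mathbb E\sum_eZ_e-\tfrac18\,\mathbb E\sum_eB_e .$$

If epoch $e+1$ occurs, then $B_{e+1}\le2Z_e$. So $\sum_eB_e\le B_1+2\sum_eZ_e$, and both claims follow. ∎

### D.2 The Behaviour of a Test

Until the end of Section D.5 we study a single epoch with budget $B\ge B_1$, with its stopping rule disabled. We number its trials from $1$ and follow it up to a fixed trial $t_0$. Its cells and districts are then deterministic.

For each scale put $U:=2L^3H$. On a trial of its cell, a live test is probed with probability $w/U$.

**Lemma 12.** *With probability at least $1-3\cdot2^{6L}e^{-8L}$, the following holds for every test $(c,a)$. If the test is live on every trial of an interval $I$ of the trials of $c$, and its debt grows by $\delta_I$ during $I$, then*

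$$\frac{G_a(I)}U+\frac{\delta_I}D\le10L.\tag{6}$$

*Proof.* Consider a trial of $c$ on which the test is live with stake $w$, and write $g=g_{t,a}$. Let $Y_t:=\ln(1+g/w)$ if the test is probed, and $Y_t:=0$ otherwise. Since $w+g\ge D/2$,

$$\mathbb E[e^{-Y_t}\mid\text{past}]=1-\frac gU+\frac{g^2}{U(w+g)}\le\exp\Big(-\frac gU+\frac2{UD}\Big).$$

The cell has at most $n$ trials, and $2n/(UD)\le1$. Fix $I$ and sum over those of its trials on which the test is live. Then $\mathbb E\exp\sum_t(g_{t,a}/U-Y_t)\le e$. By Markov's inequality,

$$\sum_tY_t\ge\sum_tg_{t,a}/U-8L$$

except with probability $e^{1-8L}$. Take a union bound over the at most $L^3KT^3\le2^{6L}$ choices of test and interval.

It remains to show that $\sum_{t\in I}Y_t+\delta_I/D\le2L$. In the second case of (5), $\ln w$ changes by $Y_t$. In the first case it changes by an additional $\ln(D/\tilde w)\ge(D-\tilde w)/D$. In the third case, let $h'$ be the new mark. The additional change is $\ln(h'/\tilde w)\ge-\ln(h'/h)$, because $h'^2\ge\tilde wh$. Summing over $I$ gives

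$$\sum_{t\in I}Y_t+\frac{\delta_I}D\le\ln\frac{w_{\rm end}}{w_{\rm start}}+\ln\frac{h_{\rm end}}{h_{\rm start}}\le2\ln\frac{H+1}2\le2L.\qquad∎$$

### D.3 Good Cells

In Sections D.3–D.5 we assume that

$$\sum_{t\le t_0}g_{t,y(u_t)}\ge\Theta\big(B+\sqrt{WT}\big).\tag{7}$$

A node is *pure* if $y$ is constant on its leaves. The *label* of a cell at a pure node is that constant. Put $\kappa:=48L^46^k$.

**Lemma 13.** *There are a scale and $M\le W$ cells of that scale, called good, such that*

$$HM\ge10^4L^530^k\big(B+\sqrt{WT}\big).\tag{8}$$

*Each good cell $c$ lies at a pure node and is complete by trial $t_0$. If its label is $a$, then $G_a(c)\ge\kappa H$, and $G_a(I)\ge-8L\kappa H$ for every interval $I$ of the trials of $c$.*

*Proof.* The line has at most $A(y)$ changes of label, so there are at most $LA(y)$ impure nodes. A maximal pure node is the root or a child of an impure node. Hence there are at most $2L(A(y)+1)$ maximal pure nodes. Splitting the visits to each into at most $2L$ complete cells partitions $[t_0]$ into at most $W$ cells.

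Replace each of these cells by a subcell at the same node, possibly itself, that maximizes the payoff of its label. The resulting cells are disjoint, and their payoffs sum to at least the left side of (7).

Discard each cell whose payoff is less than $4\kappa\sqrt n$, where $n$ is its length. By Cauchy–Schwarz, the discarded payoffs sum to at most $4\kappa\sqrt{WT}$. This is at most half of the right side of (7).

For a remaining cell $c$ with label $a$, choose the power of two $H$ with $\kappa H\le G_a(c)<2\kappa H$. Then $2\sqrt n\le H\le n$, so $c$ is assigned to a scale. Some scale receives $M$ cells with

$$2\kappa HM\ge\frac{\Theta\,(B+\sqrt{WT})}{2L^3}.$$

This implies (8).

By maximality, every interval of $c$ has payoff at most $2LG_a(c)$, since it is a union of at most $2L$ subcells. The complement of an interval $I$ in $c$ consists of at most two intervals. So $G_a(I)\ge-4LG_a(c)\ge-8L\kappa H$. ∎

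From now on we work at this scale. Note that $\kappa H=(2\cdot6^k)\cdot12LU$.

For a good cell with label $a$ and $i\in[2\cdot6^k]$, its $i$-th *checkpoint* is the first of its trials at which the cumulative payoff of $a$ in the cell reaches $12LUi$. Checkpoints are deterministic and distinct. Over the cell's trials after one checkpoint, up to and including the next, the payoff of $a$ exceeds $12LU-1>10LU$.

A good cell $c$ with label $a$ is *free* if, after trial $t_0$, the marks of the tests $(c,b)$ with $b<a$ sum to less than $H$. When we say that a good cell is requested or succeeds, we mean the test of its label.

**Lemma 14.** *On the event of Lemma 12, a free cell that is requested before one of its checkpoints succeeds by the next checkpoint, if there is one.*

*Proof.* The test is open by the end of the earlier checkpoint, and it is never blocked. Apply (6) to the whole period during which it is live. By Lemma 13,

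$$\delta/D\le10L+8L\kappa H/U=10L+192L^26^k\le\Lambda.$$

So the test never defaults. By (6) again, it cannot be live on every trial of the cell after the earlier checkpoint up to the later one. It must therefore have succeeded. ∎

### D.4 A Hierarchy of Clusters

Let $\rho:=K^{1/k}\le2^k$. For $j\in[k]$, let $q_j$ be the largest power of two not exceeding $\max(1,\rho^{2j}Q/W)$.

**Lemma 15.** *There are nested partitions of the good cells into clusters of levels $0,1,\dots,k$ with the following properties.*

1. *Clusters of level $0$ are single cells, and all cells of a cluster have the same label.*
2. *For $j\ge1$, each cluster of level $j$ lies in one district of size at most $q_j$.*
3. *There are at most $6LW/\rho^j$ clusters of level $j$.*

*Proof.* For $j\ge1$, we first divide all cells of the scale that begin by $t_0$ into *parts*. Call a node of depth at most $d$ *large* if more than $q_j$ of these cells lie at or below it.

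If the root is not large, there is a single part. Otherwise there are two kinds of part:

- For each node of depth at most $d$ that is not large but has a large parent, the cells at or below it form one part.
- For each large node of depth $d$, each of its districts of size $q_j$ forms one part.

Each part lies in a district of size at most $q_j$. The partitions are nested, because $q_j$ divides $q_{j+1}$. A cluster of level $j$ is a nonempty set consisting of all good cells with a given label in a given part. This gives properties 1 and 2.

Property 3 holds at level $0$ because $M\le W$. If there is a single part, the number of clusters is at most $m(y)\le W/K\le W/\rho^j$.

Otherwise, each depth has at most $Q/q_j$ large nodes. There are thus at most $2(L-1)Q/q_j$ parts of the first kind, and at most $2Q/q_j$ of the second. The total number $p$ of parts satisfies

$$p\le2LQ/q_j\le4LW/\rho^{2j}.$$

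Let $d_i$ be the number of clusters in part $i$. Parts of the second kind have $d_i\le1$. Parts of the first kind lie over disjoint intervals of the line. Lemma 2 therefore gives $\sum_i\binom{d_i}2\le W$. By Cauchy–Schwarz,

$$\sum_id_i\le p+\sqrt{2Wp}\le6LW/\rho^j.\qquad∎$$

Put

$$\mu_j:=\frac{M\rho^j}{24L^2W}.$$

Delete the good cells that are not free. Then, for $j=0,\dots,k$ in turn, delete every cluster of level $j$ with fewer than $\mu_j$ remaining cells. By Lemma 15, this second operation removes at most $(k+1)M/(4L)\le M/4$ cells.

From now on, "cluster" means the set of surviving cells of a surviving cluster. A cluster of level $j$ has at least $\mu_j$ cells. For $j\ge1$ it is partitioned by its *children*, the clusters of level $j-1$ inside it.

### D.5 Spreading through a Cluster

Imagine that all request coins are tossed in advance. This does not change the process, since each test succeeds at most once.

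Let $\mathcal F_a$ be generated by all prediction draws, together with the seed and request coins of the actions at most $a$. The layout and the blocking rule for an action involve only smaller actions. So the entire history of the tests of actions below $a$ is $\mathcal F_{a-1}$-measurable. It follows that **the clusters with label $a$ are $\mathcal F_{a-1}$-measurable, while the coins of action $a$ are independent of $\mathcal F_{a-1}$.**

For cells $c,c'$ with label $a$, write $c\to c'$ if $c=c'$, or if the coins dictate that a success of $(c,a)$ requests $(c',a)$. We call this a *link*.

Let $\nu(X,I)$ be the number of checkpoints of cells of $X$ in a time interval $I$. For a cluster $X$ of level $j$, call $(X,I)$ *dense* if

$$\nu(X,I)\ge2\cdot6^j|X|.$$

For each dense pair we define subsets $\mathrm{In}(X,I)$ and $\mathrm{Out}(X,I)$ of $X$. At level $0$, both equal $X$.

At level $j\ge1$, split $I$ by a fixed rule into an earlier interval $I'$ and a later interval $I''$, each containing at least a third of these checkpoints. This is possible because the checkpoints are distinct and there are at least two. Call a child $Y$ *early* if $(Y,I')$ is dense, and *late* if $(Y,I'')$ is dense. A child may be both. Define

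$$\mathrm{In}(X,I):=\bigcup_{Y\text{ early}}\mathrm{In}(Y,I'),\qquad\mathrm{Out}(X,I):=\bigcup_{Y\text{ late}}\mathrm{Out}(Y,I'').$$

We start this recursion from $(X,[t_0])$ for every cluster $X$ of level $k$. These pairs are dense, because each cell has $2\cdot6^k$ checkpoints.

**Lemma 16.** *For every pair $(X,I)$ in the recursion, $\mathrm{In}(X,I)$ and $\mathrm{Out}(X,I)$ each have at least $6^{-k}|X|$ cells. Moreover, on the event of Lemma 12 and outside a further event of probability at most $2^{4L}e^{-8L}$, every such pair has the following property. If some cell of $\mathrm{In}(X,I)$ is requested before $I$ begins, then every cell of $\mathrm{Out}(X,I)$ succeeds by the end of $I$.*

*Proof.* **Sizes.** We show by induction that, at level $j$, both sets have at least $\nu(X,I)/(2\cdot6^{j+k})$ cells. This is clear for $j=0$.

For $j\ge1$, the children that are not early have at most $2\cdot6^{j-1}|X|\le\nu(X,I)/6$ checkpoints in $I'$. So the early children have at least $\nu(X,I)/6$ checkpoints there. The same holds for the late children in $I''$. This completes the induction, and density gives the stated size.

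**Links.** Consider a pair $(X,I)$ of level $j\ge1$ with label $a$, an early child $Y$ and a late child $Y'$. We require a link from $\mathrm{Out}(Y,I')$ to $\mathrm{In}(Y',I'')$.

If $q_j=1$, then $X$ is a single cell and the link exists. Otherwise $q_j\le\rho^{2j}Q/W$. Both sets are $\mathcal F_{a-1}$-measurable and lie in one district of size at most $q_j$. Conditionally on $\mathcal F_{a-1}$, the probability that there is no link is at most $\exp(-\gamma\,36^{-k}\mu_{j-1}^2/q_j)$. Using $DQ\le2T/H$ and then (8),

$$\frac{\gamma\,36^{-k}\mu_{j-1}^2}{q_j}\ \ge\ \frac{(HM)^2}{9216\,\Lambda L^6\,36^k\rho^2\,WT}\ \ge\ \frac{10^8L^{10}900^k}{2\cdot10^6L^8\,864^k}\ \ge\ 8L.$$

Each cluster appears in the recursion with at most $2^k$ intervals. If $M_a$ good cells have label $a$, then at most $k2^kM_a^2$ links are required for that label. Since $\sum_ak2^kM_a^2\le2^{4L}$, all required links exist except with probability $2^{4L}e^{-8L}$.

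**Propagation.** Suppose that all required links exist, and use induction on the level. At level $0$, the interval $I$ contains two consecutive checkpoints of the cell, so Lemma 14 applies.

At a higher level, the requested cell belongs to $\mathrm{In}(Y,I')$ for some early child $Y$. By induction, all of $\mathrm{Out}(Y,I')$ succeeds by the end of $I'$. For every late child $Y'$, a link then requests a cell of $\mathrm{In}(Y',I'')$ before $I''$ begins. By induction again, all of $\mathrm{Out}(Y',I'')$ succeeds by the end of $I''$. ∎

**Lemma 17.** *Under (7), with probability at least $1-1/T$ we have $Z\ge B$ after trial $t_0$.*

*Proof.* Let $X$ range over the clusters of level $k$. Put $s_X:=6^{-k}|X|$, and let $\iota_X$ indicate that some cell of $\mathrm{In}(X,[t_0])$ is seeded with its label. Set $\theta:=8LH/B$. Since $B\ge B_1$,

$$x\ge\frac{BH}{32L^3\Lambda KT}\ge\theta.\tag{9}$$

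Given $\mathcal F_{a-1}$, the indicators of the clusters with label $a$ are independent. Each satisfies

$$\mathbb E\big[e^{-\theta s_X\iota_X}\mid\mathcal F_{a-1}\big]\le1-(1-e^{-xs_X})(1-e^{-\theta s_X})\le\exp\Big(-\tfrac14\theta s_X\min(1,xs_X)\Big).$$

We check the last inequality in two cases. If $\theta s_X\ge2$, then by (9) the middle expression is at most $2e^{-\theta s_X}\le e^{-\theta s_X/2}$. Otherwise, use $1-e^{-\theta s_X}\ge0.43\,\theta s_X$ and $1-e^{-xs_X}\ge0.63\min(1,xs_X)$.

Multiply these bounds by successive conditioning over $a=1,\dots,K$, and apply Markov's inequality. Except with probability $e^{-8L}$,

$$H\sum_Xs_X\iota_X\ \ge\ \frac H4\sum_Xs_X\min(1,xs_X)-B.\tag{10}$$

The total failure probability of Lemma 12, Lemma 16 and (10) is at most $5\cdot2^{6L}e^{-8L}\le1/T$. Suppose that none of them fails and that $Z<B$.

Each good cell that is not free contributes at least $H$ to $Z$. So there are fewer than $B/H\le M/4$ such cells, and $\sum_X|X|\ge M/2$. Also, every $X$ has $|X|\ge\mu_k=MK/(24L^2W)$. By (9) and (8),

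$$\frac H4\sum_Xs_X\min(1,xs_X)\ \ge\ \min\Big(\frac{HM}{8\cdot6^k},\ \frac{B\,(HM)^2}{6144\,L^5\Lambda\,36^k\,WT}\Big)\ \ge\ 2B.$$

By Lemma 16, each cluster with $\iota_X=1$ contains at least $s_X$ successful tests, and each has mark at least $H$. The clusters are disjoint, so (10) gives $Z\ge B$. This is a contradiction. ∎

### D.6 Proof of Theorem 4

Condition on the history before epoch $e$. Let $t_0$ be the first trial at which the comparator's payoff since the start of the epoch reaches $\Theta(B_e+\sqrt{WT})$. Because the input is fixed, $t_0$ is determined by this history.

If there is no such trial, the comparator's payoff in the epoch is below the threshold. Otherwise, Lemma 17 shows that the epoch ends by $t_0$ with probability at least $1-1/T$, and then this payoff exceeds the threshold by at most $1$. It is never more than $T$. In all cases its conditional expectation is at most $\Theta(B_e+\sqrt{WT})+2$.

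Since $m(y)K$ and $A(y)$ are both at most $NK$, we have $\sqrt{WT}\le B_1\sqrt N$. So at most $L$ epochs have $B_e\le\sqrt{WT}$. Summing over the epochs and applying Lemma 11,

$$\sum_tg_{t,y(u_t)}\le\Theta\Big(3\,\mathbb E\sum_eB_e+L\sqrt{WT}\Big)\le\Theta\Big(12\,\mathbb E[P]+6B_1+L\sqrt{WT}\Big).$$

This gives (4) with $2\beta=1/(12\Theta)$ and $C=B_1+L\sqrt{WT}$. ∎

## E Proofs of the Remaining Upper Bounds

### E.1 Proof of Theorem 5

Condition on the line. The slack in Theorem 4 is

$$\mathcal O\Big(L^36^{k/2}\sqrt{\big(m(y)K+A(y)\big)T}\Big),$$

and $J\in\mathcal O(L^{13}180^k)$. Since $180^2\sqrt6<2^{17}$, Theorem 3 bounds the conditional regret by

$$\mathcal O\Big(L^{29}2^{17k}\sqrt{\big(m(y)K+A(y)\big)T}\Big).$$

Average over the line, using Jensen's inequality and Lemma 2. ∎

### E.2 Proof of Corollary 7

Apply Theorem 5 to the unweighted path on $[T]$, with $u_t=t$ and $y(t)=y_t$. Every edge has resistance one. The users of $a$ can be separated from those of $b$ by cutting one edge per alternation.

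The number of alternations whose right endpoint is $t$ equals $\mathrm{ws}(t)$ if $y_t$ has occurred before, and is less than $K$ otherwise. Hence $\Upsilon(y)\le\sum_t\mathrm{ws}(t)$. The first occurrences alone give $m(y)K\le\sum_t\mathrm{ws}(t)$. ∎

### E.3 Proof of Proposition 8

Store counters and pending requests in dictionaries, creating entries only when needed. Store the tests of each cell in a balanced search tree ordered by action. Its nodes hold subtree sums of the marks, and of the stakes of tests that have neither succeeded nor defaulted. The unblocked tests form a prefix of this order, so a prediction takes $L^{\mathcal O(1)}$ time and changes no state.

Generate requests by drawing the geometric gaps between successful coins. Each trial and each request then costs $L^{\mathcal O(1)}$ time. Since $P\le T$, Lemma 11 and the charges in its proof show that each copy makes $\mathcal O(T+B_1)$ requests in expectation. There are $J$ copies, and both $J$ and $B_1/T$ are at most $2^{\mathcal O(k)}L^{\mathcal O(1)}$. ∎

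## F Proofs of the Lower Bounds

Suppose $y$ equals $1$ outside a set of $s$ users. Taking $S=\emptyset$ or $S=[N]$ in (3) bounds each summand by the smaller of the two class sizes. Therefore

$$\Upsilon(y)\le(m(y)-1)s.\tag{11}$$

In both constructions, any leftover trials have zero losses.

### F.1 Proof of Theorem 9

We use [2, Theorem 5.1]. For $n\ge K'\ge2$, there is a distribution over loss sequences with $K'$ actions and $n$ trials on which every algorithm has expected regret at least $\sqrt{K'n}/20$ against the best action.

Present $s$ users in turn, each with an independent instance of length $\lfloor T/s\rfloor$ on the first $K'$ actions. All other actions have loss $1$, so playing them cannot help. Let $y$ give these users their best actions in $[K']$, and give action $1$ to everyone else. If $sK'\le T$, the expected regret is at least $\sqrt{sK'T}/30$. Some realization of the losses attains this value.

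Take $(s,K')=(m-1,K)$ or $(s,K')=(\lfloor V/m\rfloor,m)$. In both cases $s\le N$, $sK'\le T$ and $m(y)\le m$, and (11) gives $\Upsilon(y)\le V$. For one of the two choices, $sK'\ge(mK+V)/4$. ∎

### F.2 Proof of Theorem 10

Present $V$ users in turn, each for $n:=\lfloor T/V\rfloor\ge K$ trials. Put

$$n_0:=\Big\lceil\frac{4n}{K-1}\Big\rceil,\qquad\Delta:=\frac1{120\sqrt{n_0}}.$$

Then $(K-1)n_0\le5n$.

Action $1$ always has loss $1/2$. For each presented user $u$ and each action $a\ne1$, draw an independent uniform sign $\epsilon_{u,a}$. Then draw a list of $n_0$ independent Bernoulli losses with mean $1/2-\epsilon_{u,a}\Delta$. The current loss of $a$ for $u$ is the first entry of this list not yet observed. After $n_0$ plays the action is *exhausted*, and its loss is $1/2$. We measure gains relative to the constant loss $1/2$.

**The comparator.** Draw $a^*$ uniformly from $\{2,\dots,K\}$, independently of everything else. Let $y(u)=a^*$ for the presented users with $\epsilon_{u,a^*}=1$, and $y(u)=1$ for all others. Then $m(y)\le2$, and $\Upsilon(y)\le V$ by (11).

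At most $n/n_0\le(K-1)/4$ actions are exhausted for any user. So on each trial, with probability at least $1/4$, action $a^*$ has a positive sign and is not exhausted. The comparator's expected gain is at least $\Delta n/4$ per user.

**The learner.** Fix $u$, $a\ne1$ and $i<n_0$. Whether $a$ is played an $(i+1)$-th time for $u$ depends on this pair's sign and list only through the first $i$ entries. The expected gain from that play is therefore at most

$$\Delta\,\mathbb E\big|\mathbb E[\epsilon_{u,a}\mid\text{first $i$ entries}]\big|.$$

The outer expectation equals the total variation distance between the two possible laws of these entries. Each entry contributes relative entropy at most $16\Delta^2$. By Pinsker's inequality, the distance is at most $3\Delta\sqrt{n_0}$. Summing over $a$ and $i$, Learner's expected gain per user is at most

$$5n\cdot3\Delta^2\sqrt{n_0}=\Delta n/8.$$

The expected regret is thus at least $V\Delta n/8\ge c_0\sqrt{KVT}$. Fixing a suitable realization of the signs, the lists and $a^*$ gives a deterministic adaptive adversary and a fixed map $y$. ∎
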